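# When Do Tight Causal Bounds Improve on the Natural Bounds?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Canonical structural causal models yield the tight bound on $P(Y_x=y)$ in any discrete causal diagram. They do not reveal when it improves on the natural bound, which needs no diagram. We study this question for strictly positive observational data. We first give a graphical criterion, valid in every diagram, for improvement at all data. Our main result concerns generic data and covers every diagram whose other variables precede the treatment, with arbitrary confounding. If the first criterion fails and the covariates take enough values, improvement is generic exactly when the diagram contains an instrument, in a generalized sense that is testable in polynomial time. Without an instrument, we construct an open set of distributions on which the natural bound is tight. An example shows that the condition on domain sizes cannot be dropped. For the M+BD (butterfly) diagram, we obtain tight closed-form bounds on covariate-specific probabilities. We also prove that the natural bound is tight for the distribution on which Zhang, Tian and Bareinboim report an improvement in that diagram.

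## 1 Introduction

This paper asks when a causal diagram narrows the possible values of a causal effect. The reference point is the *natural bound* (Robins 1989; Manski 1990),

$$P(x,y)\le P(Y_x=y)\le P(x,y)+P(X\ne x). \tag{1}$$

It allows any outcome for the units that did not receive treatment $x$.

An instrumental variable can narrow (1) (Balke and Pearl 1997), and so can more general graphical configurations (Evans 2012; Finkelstein and Shpitser 2020). Zhang, Tian and Bareinboim (2021), henceforth ZTB, showed that the tight bound in any discrete diagram solves a polynomial program; see also Duarte et al. (2024). ZTB approximate the solution by posterior sampling and use (1) as a baseline.

These programs are expensive, so it is useful to know whether they can gain anything. A lower bound on the width also provides a check on numerical methods. For instance, ZTB's Experiment 7 reports an interval of width about $0.16$. We prove that the tight bound for the stated distribution has width at least $0.5$.

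Our contributions are as follows.

1. We characterize the diagrams in which (1) is improved at all positive data.
2. For diagrams with pre-treatment covariates that take enough values, we characterize when it is improved at generic data. The main step constructs models that attain (1) throughout an open set of distributions, even when treatment and outcome share no confounder.
3. We derive closed-form bounds for the diagram of Experiment 7 and determine the tight bound in that experiment.

### 1.1 Preliminaries

We use the structural causal models (SCMs) of ZTB. The endogenous variables $\mathbf V$ have finite domains $\Omega_V$, each of size at least two. The exogenous variables are independent and have arbitrary domains. Every endogenous variable has an exogenous parent, so its mechanism may use private randomness. We fix an acyclic diagram $\mathcal G$, distinct variables $X,Y$, and values $x,y$, and write $\mathbf W=\mathbf V\setminus\{X,Y\}$.

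A nonempty set $C\subseteq\mathbf V$ is *connected* if any two members are joined by a sequence in $C$ whose consecutive terms share an exogenous parent. The maximal connected subsets of a set are its *c-components*. A *sink* of $C$ is a member with no child in $C$. We write $pa(C)$ for the endogenous parents of members of $C$, and $\overline C=C\cup pa(C)$.

Let $\mathcal P$ be the set of strictly positive observational distributions of SCMs compatible with $\mathcal G$. For $P\in\mathcal P$, the *tight bound* consists of the minimum and maximum of $P_M(Y_x=y)$ over compatible SCMs $M$ that induce $P$. Both are attained, because exogenous domains of a fixed finite size suffice (ZTB, Thm. 1). We call the tight bound *natural* if it equals (1), and *strict* if both endpoints lie strictly inside (1).

A property holds *generically* if it holds outside the zero set of a polynomial in $P$ that does not vanish identically on $\mathcal P$. Any two members of $\mathcal P$ are joined by a polynomial curve in $\mathcal P$: run two SCMs side by side, and let each variable independently use its second mechanism with probability $t$. Hence a generic property holds on an open dense subset of $\mathcal P$, and the conjunction of two generic properties is generic.

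## 2 Improving on the Natural Bound

Our criteria use one graphical construction.

**Definition 1.** For $S\subseteq\mathbf W$, let $K(S)$ be the largest connected set that contains $Y$ and has all its sinks in $S\cup\{Y\}$. Let $K'(S)$ be the largest such set that avoids $X$. Put $T=K(\emptyset)$ and $T'=K'(\emptyset)$.

These sets exist because the defining properties are preserved by unions. Appendix A.1 computes them in polynomial time.

### 2.1 Improvement at All Data

**Theorem 1.** *Let $\mathcal G$ be any diagram. If $X\notin T$, the tight bound is strict at every $P\in\mathcal P$. If $X\in T$, it is natural at some $P\in\mathcal P$.*

The second alternative may be exceptional. In the instrumental variable (IV) diagram, $X\in T$, yet attaining (1) forces an equality among observed probabilities. We next determine when this happens.

### 2.2 Improvement at Generic Data

**Definition 2.** A set $S\subseteq\mathbf W$ *reaches $Y$* if $S\subseteq\overline{K(S)}$. It *reaches $Y$ without $X$* if $S\subseteq\overline{K'(S)}$. A variable $W$ is an *instrument* if $\{W\}$ reaches $Y$, but does not reach $Y$ without $X$.

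**Definition 3.** A diagram satisfies the *baseline condition* if no member of $\mathbf W$ in the c-component of $X$ is a child of $X$ or $Y$.

The condition holds whenever $\mathbf W$ consists of pre-treatment covariates, however they are confounded. It also permits mediators outside the c-component of $X$.

**Theorem 2.** *Suppose that $\mathcal G$ satisfies the baseline condition and that $X\in T$.*

1. *If there is an instrument, the tight bound is generically strict.*
2. *If there is no instrument, let $P^0=\prod_V p_V$ be any positive product distribution with*
$$\sum_{W\in T\setminus\{X,Y\}}\max_w p_W(w)<p_X(x)\min\{p_Y(y),\,1-p_Y(y)\}. \tag{2}$$
*Then the tight bound is natural at every $P\in\mathcal P$ in some neighborhood of $P^0$.*

In part 2, the covariates relay a hidden signal that tells $Y$ when the natural treatment is certain to be $x$. The signal tolerates small errors, so every mechanism can be perturbed without corrupting it. When there is no instrument, these perturbations generate all nearby distributions in $\mathcal P$.

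Taking uniform covariates, $p_Y(y)=1/2$, and $p_X(x)$ close to one gives a complete criterion.

**Corollary 1.** *Suppose that $\mathcal G$ satisfies the baseline condition and that $\sum_{W\in T\setminus\{X,Y\}}1/|\Omega_W|<1/2$. The tight bound is generically strict if and only if $X\notin T$ or there is an instrument. Otherwise it is natural on a nonempty open subset of $\mathcal P$.*

An instrument need not be d-separable from $Y$ after $X$ is deleted. Consider $W\to Z_1\to Z_2\to Y$ and $W\to X\to Y$, with confounders on $\{Z_1,Y\}$ and $\{X,Y\}$. Here $T=\{X,Y\}$ and $K'(\{W\})=\{Y\}$, so $W$ is an instrument. However, blocking the path through $Z_1,Z_2$ opens the collider $Z_1$.

The restriction on domain sizes in Corollary 1 cannot be removed.

**Proposition 1.** *Consider the diagram with arrows $W_1\to W_3\to Y$, $I\to W_2\to Y$ and $X\to Y$, and separate confounders on $\{X,W_1\}$, $\{Y,W_1\}$, $\{W_1,W_2\}$ and $\{W_2,W_3\}$. It has $X\in T$ and no instrument. If $W_1,W_2,W_3$ are binary, the tight bound is generically strict. If each takes at least seven values, it is natural on a nonempty open subset of $\mathcal P$.*

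**Related work.** The set $T$ is the largest $Y$-rooted C-tree of Shpitser and Pearl (2006), and the second half of Theorem 1 adapts their parity construction. For a single variable, reaching $Y$ corresponds to dense connectivity (Shpitser, Evans and Richardson 2018; Evans 2021). Definition 2 is also analogous to the visibility of an edge in an ancestral graph (Zhang 2008).

Our local analysis builds on Evans (2018), who determined the tangent space of discrete latent variable models. Lemmas 2 and 3 give versions of his description at arbitrary positive product distributions. The new issue is whether this whole space is generated by models that all attain (1). Sachs et al. (2023) and Bellot (2026) address a different question, namely when the tight bound solves a linear program.

## 3 Closed-Form Bounds for the M+BD Diagram

Theorem 2 is local. We now give global statements for ZTB's M+BD diagram, also known as the butterfly (Ding and Miratrix 2015). It has arrows $Z\to X\to Y$ and $Z\to Y$, a confounder $U_1$ on $\{X,Z\}$, and a confounder $U_2$ on $\{Z,Y\}$. It has $X\in T$ and no instrument, and it fails the covering condition in Bellot's linearity criterion.

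Fix a nonempty proper subset $E\subset\Omega_Y$. Lower bounds for $E=\{y\}$ and for its complement give the two endpoints of interest. Put

$$a_z=P(z,x,Y\in E),\qquad b_z=P(z,x),\qquad c_z=P(z,X\ne x).$$

Let $s_z$ be the point of $[b_z,1-c_z]$ nearest to $\sqrt{a_z}$, and define

$$\delta_z=\max\{0,\ c_z-(1-s_z)(1-a_z/s_z)\}.$$

**Theorem 3.** *Every positive $P(Z,X,Y)$ is compatible with the M+BD diagram. The following hold over the SCMs that induce it.*

1. *The minimum of $P_M(Z=z,Y_x\in E)$ is $a_z+\delta_z$. Moreover, $\delta_z=0$ whenever $P(z)\le1/2$, and the constant $1/2$ cannot be increased.*
2. *The minimum of $P_M(Y_x\in E)$ is at least $P(x,Y\in E)+\sum_z\delta_z$. Equality holds if some $z$ satisfies $1-P(z)\le\min\{\delta_z,\,b_z-a_z\}$.*
3. *The minimum of $P_M(Y_x\in E)$ is the natural value $P(x,Y\in E)$ if*
$$P(z,Y\in E\mid x)+P(z\mid X\ne x)\le1\quad\text{for all }z. \tag{3}$$

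Thus the independence of the confounders narrows a covariate-specific probability only in a stratum containing a majority of the population.

Related nonlinear inequalities are known for the graph without $X\to Y$ (Lauand et al. 2023). The coupling used for part 3 follows the idea behind Pearl's (1995) analysis of the instrumental inequality.

## 4 Revisiting the Experiments

Our criteria classify all the diagrams in ZTB's simulations.

| Graphical case | Diagrams |
|---|---|
| $X\notin T$ | Frontdoor, Napkin |
| $X\in T$, with an instrument | IV, Double Bow, Triple Bow |
| $X\in T$, without an instrument | Bow, their Fig. 1b, M+BD |

**Experiment 7.** Let $\sigma(u)=1/(1+e^{-u})$, and let $U_1,U_2$ be independent standard normal variables. ZTB (Appendix C.1) draw binary $Z,X,Y$ with success probabilities

$$\sigma(U_1),\qquad \sigma(Z+U_1+U_2),\qquad \sigma(Z+U_2-X). \tag{4}$$

Assuming the M+BD diagram, they report the 100% credible interval $[0.4884,\,0.6519]$ for $P(Y_{x=0}=1)$ as an improvement on the natural bound. As printed, (4) lets $X$ depend on $U_2$, but its observational distribution is still compatible with the diagram by Theorem 3.

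**Corollary 2.** *For the M+BD diagram and the observational distribution defined by (4), the tight bound on $P(Y_{x=0}=1)$ is natural. Its width is at least $1/2$.*

The narrowness of the reported interval therefore cannot be attributed to the diagram and the population distribution. ZTB's representation theorem and polynomial program are unaffected.

## 5 Conclusion

For pre-treatment covariates with enough values, generic improvement on the natural bound has two sources: either $X$ lies outside the C-tree of $Y$, or there is an instrument. In all remaining such diagrams, no valid bound improves on (1) over an open set of data.

We have not quantified the size of that set, or characterized generic improvement when the baseline condition fails. The marginal M+BD bound outside the two regimes of Theorem 3 also remains open.

## References

- Balke, A., and Pearl, J. 1997. Bounds on treatment effects from studies with imperfect compliance. *JASA*.
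- Bellot, A. 2026. A graphical criterion for linear causal bounds. arXiv:2611.33950.
- Ding, P., and Miratrix, L. 2015. To adjust or not to adjust? Sensitivity analysis of M-bias and butterfly-bias. *J. Causal Inference*.
- Duarte, G., et al. 2024. An automated approach to causal inference in discrete settings. *JASA*.
- Evans, R. 2012. Graphical methods for inequality constraints in marginalized DAGs. *MLSP*.
- Evans, R. 2018. Margins of discrete Bayesian networks. *Ann. Statist.*
- Evans, R. 2021. Dependency in DAG models with hidden variables. *UAI*.
- Finkelstein, N., and Shpitser, I. 2020. Deriving bounds and inequality constraints using logical relations among counterfactuals. *UAI*.
- Lauand, P., et al. 2023. Witnessing nonclassicality in a causal structure with three observable variables. *PRX Quantum*.
- Manski, C. 1990. Nonparametric bounds on treatment effects. *Amer. Econ. Rev.*
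- Pearl, J. 1995. On the testability of causal models with latent and instrumental variables. *UAI*.
- Robins, J. 1989. The analysis of randomized and non-randomized AIDS treatment trials using a new approach to causal inference in longitudinal studies. In *Health Service Research Methodology*.
- Sachs, M., Jonzon, G., Sjölander, A., and Gabriel, E. 2023. A general method for deriving tight symbolic bounds on causal effects. *JCGS*.
- Shpitser, I., Evans, R., and Richardson, T. 2018. Acyclic linear SEMs obey the nested Markov property. *UAI*.
- Shpitser, I., and Pearl, J. 2006. Identification of joint interventional distributions in recursive semi-Markovian causal models. *AAAI*.
- Tian, J., and Pearl, J. 2002. On the testable implications of causal models with hidden variables. *UAI*.
- Zhang, Jiji. 2008. Causal reasoning with ancestral graphs. *JMLR*.
- Zhang, Junzhe, Tian, J., and Bareinboim, E. 2021. Partial counterfactual identification from observational and experimental data. arXiv:2110.05690.

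## A. Models That Attain the Natural Bound

Call an SCM *$E$-extremal* if $Y_x\in E$ implies $X=x$ almost surely. Equivalently, $P(Y_x\in E)=P(x,Y\in E)$. The lower endpoint of (1) is attained exactly by the $\{y\}$-extremal models, and the upper endpoint by the $(\Omega_Y\setminus\{y\})$-extremal models. In Appendices A and B, $E$ is either of these two sets.

### A.1 C-Factors, Pruning and Pads

For an SCM with mechanisms $f_V$, define

$$Q[C](\mathbf v)=P\big(f_V(pa_V,U_V)=v_V\text{ for all }V\in C\big).$$

This depends only on the coordinates in $\overline C$. For positive data, $Q[C]\ge Q[\mathbf V]=P>0$.

Fix a topological order. Let $A_{>V}$ be the members of $A$ after $V$, and define $A_{\ge V}$ likewise. We use two facts of Tian and Pearl (2002).

- **(Q1)** If $A\subseteq C$ contains all its parents in $C$, then $Q[A]=\sum_{\mathbf v_{C\setminus A}}Q[C]$.
- **(Q2)** $Q[A]$ is the product of $Q[C]$ over the c-components $C$ of $A$, and each factor is
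$$Q[C]=\prod_{V\in C}\frac{\sum_{\mathbf v_{A_{>V}}}Q[A]}{\sum_{\mathbf v_{A_{\ge V}}}Q[A]}.$$

Let $\Sigma=\{\mathbf v:v_X=x,\ v_Y\in E\}$. Since $P(Y_x\in E)=\sum_{\Sigma}Q[\mathbf V\setminus\{X\}]$, a model is $E$-extremal exactly when

$$Q[C\setminus\{X\}]=Q[C]\quad\text{on }\Sigma \tag{5}$$

holds for $C=\mathbf V$. For positive data, (Q2) makes this equivalent to (5) for the c-component of $X$.

**Pruning.** Given $S\subseteq\mathbf V$ and $L\in S$, start with $C=\mathbf V$ and alternate two steps until nothing changes:

1. Keep the members of $C$ that have a directed path within $C$, possibly of length zero, to $S\cap C$.
2. Keep the c-component of $L$ in the resulting set.

Every connected set that contains $L$ and has its sinks in $S$ survives both steps. The final set has these properties, so it is the largest such set.

**Lemma 1 (Pads).** *Let $C$ be connected, and let $\Gamma$ be $\mathbb Z_2$ or $\mathbb R/\mathbb Z$. By adding independent components to the exogenous variables, one can give each $V\in C$ access to a variable $\lambda_V\in\Gamma$ such that $\sum_C\lambda_V=0$ and any $|C|-1$ of these variables are independent and uniform.*

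*Proof.* Orient a spanning tree of $C$ whose adjacent vertices share an exogenous parent. For each edge, store a uniform element of $\Gamma$ in that parent. Let $\lambda_V$ be the outgoing sum minus the incoming sum at $V$. This map is an isomorphism onto the group of zero-sum vectors, so $\lambda$ is uniform on that group. ∎

### A.2 Proof of Theorem 1

Suppose an $E$-extremal model induces positive data. We prune with $S=\{Y\}$ and show that the current set always contains $X$ and satisfies (5). This gives $X\in T$ and proves the first assertion.

For the first step, let $A$ be the members of $C$ with a directed path within $C$ to $X$ or $Y$. Summing (5) over $\mathbf v_{C\setminus A}$ gives (5) for $A$. If $X$ were a sink of $A$, then $Q[A\setminus\{X\}]=\sum_{v_X}Q[A]>Q[A]$, a contradiction. So $X$ is an ancestor of $Y$ within $A$, and $A$ is the set kept by this step.

For the second step, let $C_X$ be the c-component of $X$ in $A$. Cancelling the other factors gives (5) for $C_X$. Suppose $Y\notin C_X$. Since $Y$ has no child in $A$, the identity then holds for every $\mathbf v$ with $v_X=x$. Summing over $\mathbf v_{C_X\setminus\{X\}}$ gives one on the left and, by positivity, less than one on the right. Hence $Y\in C_X$.

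For the second assertion, let $X\in T$ and take $\mathbb Z_2$-pads on $T$. For each $V\in T\setminus\{Y\}$, choose a child $\nu(V)\in T$ and a surjection $\phi_V:\Omega_V\to\mathbb Z_2$, with $\phi_X^{-1}(0)=\{x\}$. Each $V\in T$ computes

$$\theta_V=\lambda_V+\sum_{V':\,\nu(V')=V}\phi_{V'}(V').$$

For $V\in T\setminus\{Y\}$, draw $V$ uniformly from $\phi_V^{-1}(\theta_V)$. Let $Y$ be uniform if $\theta_Y=0$, and outside $E$ otherwise. Make the variables outside $T$ independent and uniform.

Summing the displayed equations gives $\theta_Y=\sum_{V\in T\setminus\{Y\}}(\phi_V(V)-\theta_V)$. Without intervention this is zero. By Lemma 1, the observational distribution is therefore positive, and it does not depend on $E$. Under $do(x)$ we have $\theta_Y=\theta_X$, which equals one exactly when the natural treatment differs from $x$. The model is thus $E$-extremal for either choice of $E$. ∎

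## B. Generic Improvement

### B.1 Local Coordinates

In this subsection the diagram is arbitrary. Fix a positive product distribution $P^0=\prod p_V$. A function is *centered in $V$* if averaging its coordinate $v_V$ under $p_V$ gives zero.

Let $H_S$ be the space of functions of $\mathbf v_S$ that are centered in every member of $S$. Every function has a unique decomposition $h=\sum_S h_S$ with $h_S\in H_S$. For connected $C$, put

$$L_C=\bigoplus\{H_S:\operatorname{sinks}(C)\subseteq S\subseteq\overline C\}.$$

Let $\mathcal A$ be the family of sets $S$ that occur here for some connected $C$.

A *perturbation on $C$* is a family $(g_V)_{V\in C}$ in which $g_V$ is a function of $(v_V,pa_V)$ centered in $V$.

**Lemma 2.** *The products $\prod_{V\in C}g_V$ of perturbations on $C$ span $L_C$. They include every product $\prod_{V\in\overline C}h_V(v_V)$ whose factors at the sinks are centered.*

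*Proof.* The coordinate of a sink $V$ occurs only in $g_V$, so each product of a perturbation lies in $L_C$. The products in the second assertion span $L_C$, so it suffices to realize them.

At a sink $V$, put the factor $h_V$ in $g_V$. At any other $V\in C$, choose a centered function $e_V(v_V)$ with no zeros. Put $e_V$ in $g_V$, and put $h_V/e_V$ in the factor of a child in $C$. For $V\in\overline C\setminus C$, put $h_V$ in the factor of a child in $C$. ∎

To realize a perturbation, take signs $\epsilon_V=(-1)^{\lambda_V}$ from $\mathbb Z_2$-pads on $C$. They satisfy

$$\mathbb E\prod_{V\in A}\epsilon_V=\mathbf 1\{A=\emptyset\text{ or }A=C\}\qquad(A\subseteq C). \tag{6}$$

For small $g_V$, draw each $V\in C$ from $p_V(1+\epsilon_Vg_V)$ and each other variable from $p_V$. This induces $P^0(1+\prod_Cg_V)$.

**Lemma 3.** *For each nonempty $S\notin\mathcal A$, there are a variable $V_S\in S$ and a rational map $F_S$, from positive distributions to positive functions of $\mathbf v$, such that:*

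1. *$F_S(P)$ does not depend on the coordinate $V_S$ when $P\in\mathcal P$;*
2. *the derivative of $(\log F_S)_S$ at $P^0$ in the direction $P^0h$ is $h_S$.*

*Proof.* Prune with $S$ and its last member $L$, and call the result $C$. Starting from $P$, apply the formulas (Q1) and (Q2) along the pruning steps. Let $F_S(P)$ be the final function. For $P\in\mathcal P$ it equals $Q[C]$. Since $S\notin\mathcal A$, some $V_S\in S$ lies outside $\overline C$. This proves the first assertion.

At $P^0$, the function attached to a current set $A$ is $\prod_Ap_V$. Write $\mathbb E_J$ for averaging the coordinates in $J$. This operator annihilates $H_{S'}$ if $S'$ meets $J$, and fixes it otherwise.

On logarithmic derivatives, a (Q1) step acts as some $\mathbb E_J$ with $J\cap S=\emptyset$. A (Q2) step from $A$ to its component $C'$ acts as

$$\sum_{V\in C'}\big(\mathbb E_{A_{>V}}-\mathbb E_{A_{\ge V}}\big).$$

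On $H_S$, the term $V=L$ is the identity and all other terms vanish. Both steps therefore preserve the $S$-component. ∎

### B.2 A Reduction

Assume from now on the hypotheses of Theorem 2, and let $D$ be the c-component of $X$. As $X\in T\subseteq D$, the variable $X$ has a child in $D$. By the baseline condition this child is $Y$.

Form $\mathcal G^*$ by deleting all arrows into variables outside $D$ and giving each of them a private exogenous parent. The sets $K(S)$ and $K'(S)$, and their parents, are unchanged. The rational map

$$P\longmapsto P^*=Q[D]\prod_{V\notin D}p_V$$

sends $\mathcal P$ to positive distributions compatible with $\mathcal G^*$. It fixes each positive distribution of $\mathcal G^*$ whose marginals outside $D$ are the $p_V$. This includes $P^0$ and the curve used in B.3.

The mechanisms and exogenous variables of $D$ can be moved between the two diagrams. By (5), $P$ has an $E$-extremal model exactly when $P^*$ does. It therefore suffices to treat $\mathcal G^*$. We may assume that *$Y$ is the only child of $X$, and $Y$ has no children.*

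### B.3 Proof of Theorem 2, Part 1

Let $W$ be an instrument, and let $\widetilde P$ be the law of $(\mathbf W,\widetilde Y)$, where $\widetilde Y=\mathbf 1\{X=x,Y\in E\}$. This law is positive and linear in $P$.

In an $E$-extremal model, $\widetilde Y=\mathbf 1\{Y_x\in E\}$. Thus $\widetilde P$ is compatible with the diagram $\mathcal G-X$ obtained by deleting $X$, with a binary outcome.

The set $S=\{W,Y\}$ is not in the family $\mathcal A$ of $\mathcal G-X$. Indeed, a connected set witnessing membership would contain the childless variable $Y$, and would show that $W$ reaches $Y$ without $X$. By Lemma 3 for $\mathcal G-X$, the function $F_S(\widetilde P)$ does not depend on $V_S$ whenever $P$ has an $E$-extremal model. These are rational equations in $P$.

It remains to violate one of them within $\mathcal P$. Take a nonzero centered function $\phi$ of $W$, and let $\psi=\mathbf 1_E-p_Y(E)$. Since $W$ reaches $Y$, Lemma 2 and (6), applied to $K(\{W\})$, give

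$$P_t=P^0\big(1+t\,\phi(W)\psi(Y)\big)\in\mathcal P$$

for small $t$. Then $\widetilde P_t=\widetilde P^0(1+t\phi\widetilde\psi)$, where $\widetilde\psi=\mathbb E_{P^0}[\psi\mid\widetilde Y]$ is centered and nonzero. By Lemma 3, $(\log F_S(\widetilde P_t))_S\ne0$ for small $t\ne0$, so $F_S(\widetilde P_t)$ depends on $V_S$.

Clearing denominators shows that generically there is no $E$-extremal model. This holds for both choices of $E$. ∎

### B.4 From Single Variables to Sets

**Lemma 4.** *If $X\in T$ and there is no instrument, every set that reaches $Y$ does so without $X$.*

*Proof.* Abbreviate $K'(\{W\})$ to $K'_W$. If $W$ reaches $Y$, then $W\in\overline{K'_W}$. Hence $W\in K'_W$ or $W\in pa(T')$, because $W\notin K'_W$ implies $K'_W=T'$. Two consequences follow for $W\notin T$.

(a) *If $W$ has a child in $T$, it has a child in $T'$.* Such a variable reaches $Y$. If $W\in K'_W$, then $T\cup K'_W$ is connected with sole sink $Y$, contrary to the maximality of $T$.

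(b) *If $W$ shares an exogenous parent with a member of $T$, then $W\in K'_W$.* The set $T\cup\{W\}$ shows that $W$ reaches $Y$. If $W\in pa(T')$, this set again contradicts maximality.

Now suppose $S$ reaches $Y$, and put $C=K(S)\supseteq T$. Let $N$ consist of the members of $C\setminus T$ that share an exogenous parent with a member of $T$. Define

$$C'=T'\cup(C\setminus T)\cup\bigcup_{W\in N\cup(S\cap\overline T)}K'_W.$$

This set contains $Y$ and avoids $X$. Every c-component of $C\setminus T$ meets $N$, so (b) shows that $C'$ is connected.

By (a), a member of $C\setminus T$ with a child in $C$ also has a child in $C'$. Thus the sinks of $C'$ in $C\setminus T$ belong to $S$. Any other sink is a sink of $T'$ or of some $K'_W$, and so equals $Y$ or belongs to $S\cap\overline T$. Therefore $C'\subseteq K'(S)$.

Finally, each $W\in S$ lies in $\overline{C\setminus T}$ or in $\overline T$. In the latter case it reaches $Y$, so it lies in $\overline{K'_W}$. Hence $S\subseteq\overline{C'}$. ∎

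### B.5 Proof of Theorem 2, Part 2

Fix $E$. Put $R=T\setminus\{X,Y\}$ and $\rho=\sum_{W\in R}\max_wp_W(w)$. By (2), we can choose $\beta$ and $\eta>0$ such that

$$p_X(x)p_Y(E)<\beta\le\alpha:=\beta+\rho+2|R|\eta<p_X(x).$$

We also require $2\eta<p_W(w)$ for all $W\in R$ and all $w$.

**Step 1: Rounding on a circle.** Write $|\theta|$ for the distance to zero in $\mathbb R/\mathbb Z$. For $W\in R$, cut the circle into arcs of lengths $p_W(w)$, with midpoints $m_W(w)$.

Define a kernel $k_W(w\mid\theta)$ as follows. Within distance $\eta$ of an endpoint, it chooses each adjoining arc with probability $1/2$. Elsewhere it chooses the arc containing $\theta$. Then $\int k_W\,d\theta=p_W$, and

$$k_W(w\mid\theta)>0\ \Longrightarrow\ |m_W(w)-\theta|\le p_W(w)/2+\eta. \tag{7}$$

There is a linear map from centered functions $g(w)$ to bounded functions $\widehat g(w,\theta)$ such that

$$\sum_w\widehat g=0,\qquad \widehat g=0\text{ unless }k_W=\tfrac12,\qquad \int\widehat g\,d\theta=p_Wg.$$

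To see this, move mass between two adjoining arcs near their common endpoint. This realizes the difference of their indicators, and such differences span all functions with sum zero.

**Step 2: The relay.** Take circle-valued pads on $T$, and choose a child $\nu(W)\in T$ for each $W\in R$. Each $V\in T$ computes

$$\theta_V=\lambda_V+\sum_{W\in R:\,\nu(W)=V}m_W(W).$$

Summing these equations gives

$$\theta_X+\theta_Y=\sum_{W\in R}\big(m_W(W)-\theta_W\big). \tag{8}$$

Let $X$ compute $\xi=\mathbf 1\{|\theta_X|\le\alpha/2\}$, and let $Y$ compute $\zeta=\mathbf 1\{|\theta_Y|\le\beta/2\}$. Suppose every $W\in R$ lies in the support of $k_W(\cdot\mid\theta_W)$. By (7), the right side of (8) is then within $(\alpha-\beta)/2$ of zero, so $\zeta\le\xi$.

**Step 3: A family of extremal models.** For every connected $C$ that does not contain both $X$ and $Y$, choose finitely many perturbations whose products span $L_C$. List them all as $g^j$, on sets $C_j$, and give each its own independent family of signs $\epsilon^j$ satisfying (6). Put

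$$G_V=\sum_{j:\,V\in C_j}t_{j,V}\,\epsilon^j_V\,g^j_V.$$

Here $t_{j,V}$ is a free parameter $t_j$ for one member of $C_j$, and a fixed small constant $\kappa>0$ for the others.

Let $q=p_Y(\cdot\mid Y\notin E)$. Draw the variables from the following kernels.

| Variable | Case | Kernel |
|---|---|---|
| $W\in\mathbf W\setminus R$ | always | $p_W(1+G_W)$ |
| $W\in R$ | always | $k_W(\cdot\mid\theta_W)+\widehat G_W(\cdot,\theta_W)$ |
| $X$ | $\xi=1$ | $\mathbf 1_x$ |
| $X$ | $\xi=0$ | $\big(p_X(1+G_X)-\alpha\mathbf 1_x\big)/(1-\alpha)$ |
| $Y$ | $X\ne x$ | $p_Y(1+G_Y)$ |
| $Y$ | $X=x,\ \zeta=0$ | $q$ |
| $Y$ | $X=x,\ \zeta=1$ | $q+\frac{p_X(x)}{\beta}\big(p_Y(1+G_Y)-q\big)$ |

Each kernel sums to one. The inequalities on $\alpha$ and $\beta$, and the support property of $\widehat G_W$, make them nonnegative for small $\kappa$ and $t$.

Every resulting SCM is compatible with $\mathcal G$. It is also $E$-extremal: the intervention does not affect $\zeta$, and

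$$Y_x\in E\ \Longrightarrow\ \zeta=1\ \Longrightarrow\ \xi=1\ \Longrightarrow\ X=x.$$

**Step 4: The observational distribution.** To compute $P_t(\mathbf v)$, fix $\mathbf v$ and the signs, and integrate the product of the kernels over the pads. The variables $\theta_V$ with $V\in R\cup\{X\}$ are independent and uniform.

Fix $(\theta_W)_{W\in R}$ at values for which the covariate kernels are nonzero. By (8), the pair $(\xi,\zeta)$ then equals $(1,1)$, $(1,0)$ and $(0,0)$ with probabilities $\beta$, $\alpha-\beta$ and $1-\alpha$. These probabilities do not depend on the fixed values.

The product of the kernels of $X$ and $Y$ therefore averages to

$$\begin{cases}p_Xp_Y(1+G_X)(1+G_Y)&\text{if }v_X\ne x,\\ p_X\big(p_Y(1+G_Y)+qG_X\big)&\text{if }v_X=x.\end{cases}$$

Put $\omega=1+\mathbf 1_{X=x}(q/p_Y-1)$. Integrating the remaining pads and the signs gives

$$P_t=P^0\;\mathbb E\Big[\big(1+G_Y+\omega G_X+\mathbf 1_{X\ne x}G_XG_Y\big)\prod_{W\in\mathbf W}(1+G_W)\Big].$$

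By (6), a monomial survives only if it uses each sign family on all of $C_j$ or not at all. Hence $P_t=P^0$ at $t=0$. The derivative of $P_t/P^0$ with respect to $t_j$ at zero is

$$\kappa^{|C_j|-1}\prod_{V\in C_j}g^j_V\times\begin{cases}\omega&\text{if }X\in C_j,\\1&\text{otherwise.}\end{cases}$$

**Step 5: The derivatives span every $L_C$.** Let $\mathcal D$ be their span. There are three cases.

- *$X\notin C$.* Then $L_C\subseteq\mathcal D$ by construction.

- *$X,Y\in C$.* Take $H_S\subseteq L_C$. Then $Y\in S$, and $X$ is not a sink of $C$, so $S_0=S\setminus\{X,Y\}$ reaches $Y$. Lemma 4 and $X\in pa(Y)$ give $H_S\subseteq L_{K'(S_0)}$. This space lies in $\mathcal D$ by the first case.

- *$X\in C$ and $Y\notin C$.* Take $h\in L_C$. We know that $\omega h\in\mathcal D$. The function $(\omega-1)h$ depends only on $\overline C\cup\{Y\}$. It is centered in $Y$ and in every sink of $C$ other than $X$. The set $C\cup T$ is connected, and its sinks are among these variables. Thus $(\omega-1)h\in L_{C\cup T}\subseteq\mathcal D$ by the second case, and so $h\in\mathcal D$.

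**Step 6: The family covers a neighborhood.** Let $\pi$ be the projection onto $\bigoplus_{S\in\mathcal A}H_S=\sum_CL_C$. By Lemma 3, the map

$$P\longmapsto\Big(\pi(P/P^0-1),\ \big((\log F_S(P))_S\big)_{\emptyset\ne S\notin\mathcal A}\Big)$$

on positive distributions has invertible derivative at $P^0$. It is therefore injective on a neighborhood $O$ of $P^0$. Its second block vanishes on $\mathcal P$, so the first block alone is injective on $\mathcal P\cap O$.

Restrict $t$ to a neighborhood of zero on which the kernels are valid and $P_t\in O$. By Step 5, the map $t\mapsto\pi(P_t/P^0-1)$ has surjective derivative at zero. Its image therefore contains a neighborhood of zero.

Consequently, every $P\in\mathcal P$ close enough to $P^0$ equals some $P_t$, and has an $E$-extremal model. Intersecting the neighborhoods for the two choices of $E$ completes the proof. ∎

### B.6 Proof of Proposition 1

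Here $T'=\{W_1,W_2,W_3,Y\}$, $T=T'\cup\{X\}$, and $\mathbf W\subseteq\overline{T'}$. So there is no instrument. The assertion for at least seven values follows from Corollary 1, since $3/7<1/2$.

Now let $W_1,W_2,W_3$ be binary, and consider an $E$-extremal model with positive data. Call the four confounders $U_0,U_1,U_2,U_3$, in the order listed. By ZTB's Theorem 1, we may assume that all mechanisms are deterministic and all exogenous domains are finite. We discard states of probability zero.

Fix $u_0$ with $f_X(u_0)\ne x$, and fix any $u_2$. For $j,k\in\{0,1\}$, positivity provides a state $u_1^{jk}$ under which $Y\in E$ when $(X,W_2,W_3)=(x,j,k)$. Put $r_{jk}=f_{W_1}(u_0,u_1^{jk},u_2)$. Extremality implies, for all $i$ and $u_3$,

$$f_{W_3}(r_{jk},u_3)=k\ \Longrightarrow\ f_{W_2}(i,u_2,u_3)\ne j. \tag{9}$$

If $f_{W_3}(\cdot,u_3)$ were constant, (9) would exclude both values of $W_2$. Hence $f_{W_3}(r,u_3)=r\oplus d(u_3)$ for some bit $d(u_3)$. Both values of $d$ occur, because $d=W_1\oplus W_3$ and the data are positive.

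With $k=0$, (9) excludes $j$ whenever $d(u_3)=r_{j0}$. The values $r_{00}$ and $r_{10}$ must differ, since otherwise some $u_3$ would exclude both values of $W_2$. So every $u_3$ excludes one value of $W_2$, independently of $i$.

As $u_2$ was arbitrary, $W_2$ is independent of $I$. This polynomial constraint does not hold throughout $\mathcal P$, because the diagram contains $I\to W_2$. ∎

## C. Proofs for the M+BD Diagram

### C.1 Proof of Theorem 3

In the constructions below, all unspecified values are drawn with fresh noise from the corresponding conditional laws of $P$. For example, this applies to the value of $X$ once $X\ne x$ has been decided, and to the response of $Y$ to treatments other than $x$.

**Part 1.** Drop the subscript $z$ from $a,b,c,\delta$. In any compatible model, the events $\{X_z=x\}$ and $\{Y_{x,z}\in E\}$ are independent. Call their probabilities $s$ and $n$. Consistency gives $b\le s\le1-c$ and $a\le sn$. It also gives

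$$P(Z=z,X\ne x,Y_x\notin E)\le(1-s)(1-n)\le f(s):=(1-s)(1-a/s).$$

The function $f$ is concave with maximum at $\sqrt a$, so $f(s)\le f(s_z)$. This proves the lower bound $a+\delta$.

For attainment, take $s=s_z$. Put a bit $A$ of mean $s$ in $U_1$, and a bit $N$ of mean $a/s$ in $U_2$. The mechanism of $Z$ sees both bits, and assigns the following masses to $z$.

| $(A,N)$ | Mass of the cell | Mass assigned to $z$ |
|---|---|---|
| $(1,1)$ | $a$ | $a$ |
| $(1,0)$ | $s-a$ | $b-a$ |
| $(0,0)$ | $f(s)$ | $c-\delta$ |
| $(0,1)$ | $1-s-f(s)$ | $\delta$ |

These masses fit because $b\le s\le1-c$. Let $X_z=x$ exactly when $A=1$, and let $Y_{x,z}\in E$ exactly when $N=1$. Use the remaining mass for the other values of $Z$. This model induces $P$ and attains $a+\delta$. In particular, every positive $P$ is compatible.

If $P(z)\le1/2$, the feasible value $s=b/P(z)$ satisfies $f(s)\ge c\,(1-P(z))/P(z)\ge c$. Hence $\delta=0$.

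For any $p\in(1/2,1)$, take $b=c=p/2$ and $1/4<a<b$. Then $f\le(1-\sqrt a)^2<1/4<c$, so $\delta>0$ although $P(z)=p$.

**Part 2.** Summing part 1 over $z$ gives the inequality. Under the stated condition, $\delta>0$. The construction above then leaves unused mass only in the cells $(1,0)$ and $(0,1)$. The unused mass totals $1-P(z)$, so it occupies at most half of each of these cells.

Add an independent bit $A'$ of mean $P(x\mid Z\ne z)$ to $U_1$, and an independent fair bit $N'$ to $U_2$. The event $\{A'=N'\}$ has probability $1/2$ and is independent of $(A,N,A')$. We can therefore place $\{Z\ne z\}$ inside it, with the required mass in each cell and independently of $A'$.

On that event, draw $Z$ from $P(\cdot\mid Z\ne z,\ \mathbf 1_{X=x}=A')$. For $z'\ne z$, let $X_{z'}=x$ exactly when $A'=1$. Draw $Y_{x,z'}$ from $P(\cdot\mid x,z')$ if $N'=1$, and put it outside $E$ otherwise. This model induces $P$, and its only excess over the natural value is $\delta$.

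**Part 3.** We couple $(Z^1,Y^1)\sim P(Z,Y\mid x)$ with $Z^0\sim P(Z\mid X\ne x)$ so that $Y^1\in E$ implies $Z^0\ne Z^1$. By the weighted form of Hall's theorem, such a coupling exists if every set of values of $(Z^1,Y^1)$ has probability at most that of its permitted partners. A nonempty set has all partners unless it lies in some $\{z\}\times E$. For those sets, the requirement follows from (3).

Store this coupling in $U_2$, and a bit $A$ of mean $P(x)$ in $U_1$. Put $Z=Z^A$, and let $X=x$ exactly when $A=1$. Let $Y_{x,z}=Y^1$ if $z=Z^1$, and put it outside $E$ otherwise. This model induces $P$ and is $E$-extremal. ∎

### C.2 Proof of Corollary 2

Let $\tau=2\sigma-1$ and $\gamma=\mathbb E[\tau(U_1)\tau(U_1+U_2)]$. Both $\tau(u)$ and $\mathbb E\,\tau(u+U_2)$ are odd, increasing and $1/2$-Lipschitz in $u$. Hence $0\le\gamma\le1/4$.

Expand $\sigma=(1+\tau)/2$ in (4). Odd products have mean zero, so $P(Z=0)=1/2$ and

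$$P(Z=0,X=0,Y=0)=\frac{1+2\gamma}{8},\qquad P(Z=0,X=0,Y=1)=\frac18.$$

Write $r_z=P(X=0\mid Z=z)$. Then $r_0=(1+\gamma)/2$. The inequalities $\sigma(u)/e\le\sigma(u-1)\le\sigma(u)$ give

$$\frac\gamma2\le\frac18<\frac{1-\gamma}{2e}\le r_1\le\frac{1-\gamma}{2}=1-r_0\le\frac12.$$

We verify (3) for $x=0$ and both singleton sets $E$.

- *For $z=0$:* we have $P(X=0)=(r_0+r_1)/2\ge(1+2\gamma)/4$, so the first term of (3) is at most $1/2$. The second is at most $1/2$ because $r_1\le r_0$.

- *For $z=1$:* the left side of (3) is at most
$$\frac{r_1}{r_0+r_1}+\frac{1-r_1}{2-r_0-r_1}.$$
This is at most one exactly when $r_1(1-r_1)\le r_0(1-r_0)$, which follows from $r_1\le1-r_0\le1/2$.

By Theorem 3, both endpoints of (1) are attained. The width is $P(X=1)=1-(r_0+r_1)/2\ge1/2$. ∎
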